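\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand\eps\varepsilon
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Ex{{\mathbb E}}
\newcommand\M{{\mathcal M}}
\newcommand\ind{{\rm ind\,}}
\newcommand\bx{{\mathbf x}}
\newcommand\bz{{\mathbf z}}
\newcommand\bv{{\mathbf v}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}\ }
 {\hfill$\square$\par\medskip}
\newenvironment{example}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Example \thetheorem}\ }
 {\hfill$\square$\par\medskip}
\newenvironment{proof}
 {\par\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
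\newenvironment{proofof}[1]
 {\par\medskip\noindent{\bf Proof of #1.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Finite sections of random band operators:\\
a criterion for almost sure convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} We determine when the finite section
method solves $Ax=b$ for a bi-infinite random band matrix $A$ of any
width. The rows of $A$ are assumed to be independent, identically
distributed and bounded, and their outermost entries to have integrable
logarithms. Almost surely, the method converges componentwise for all
bounded $b$ if and only if no Lyapunov exponent vanishes and the number
of negative exponents equals the number of subdiagonals. In that case
all cut-offs work and the convergence is exponential; otherwise no
cut-offs work. After a translation of the rows, the criterion holds for
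every invertible $A$ of this kind, and also for many non-invertible ones.
Examples show that the integrability assumption cannot be dropped, and
that the stability theorem known for Jacobi operators with independent
diagonals fails for four diagonals and for correlated entries.
\end{quote}

\section{Introduction}
Fix integers $d\ge1$ and $0\le m\le d$, and let $\M\subset\C^{d+1}$ be
the support of a compactly supported probability measure $\mu$. The
symbol $|\cdot|$ stands for the Euclidean norm, and $\N=\{1,2,\dots\}$.
\medskip

{\bf Random band matrices. } Let
$\omega_i=(\omega_i(0),\dots,\omega_i(d))$, $i\in\Z$, be independent
random vectors with law $\mu$. They form the rows of the matrix
$A=(a_{ij})_{i,j\in\Z}$ given by
\begin{equation}\label{eq:A}
(Ax)(i)\ =\ \sum_{k=0}^d\omega_i(k)\,x(i-m+k),\qquad i\in\Z .
\end{equation}
Thus $A$ has $m$ subdiagonals and $d-m$ superdiagonals. The entries
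within one row may depend on each other in any way. Jacobi operators are
the case $d=2$, $m=1$. Our positive results assume that
\begin{equation}\label{eq:L}
\Ex\,\big|\log|\omega_0(0)\,\omega_0(d)|\,\big|\ <\ \infty .
\end{equation}
This holds, for instance, if the two outermost diagonals stay away from
zero or if their entries have bounded densities. We write
$A_+=(a_{ij})_{i,j\in\N}$ for the semi-infinite part of $A$. If $A_+$ is
Fredholm, its index $\ind A_+$ is the {\sl plus-index} of $A$.
\medskip

{\bf The finite section method (FSM). } For integers $l\le r$ put
$A_{l,r}=(a_{ij})_{i,j=l}^r$. The FSM replaces $Ax=b$ by
\begin{equation}\label{eq:FSM}
A_{l,r}\,x_{l,r}\ =\ \big(b(i)\big)_{i=l}^r
\end{equation}
along {\sl cut-offs} $l=l_n\to-\infty$ and $r=r_n\to+\infty$. The
{\sl full FSM} uses $A_n:=A_{-n,n}$ and $x_n:=x_{-n,n}$.

We distinguish two properties. The method {\sl converges} for $b$ if
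\eqref{eq:FSM} is uniquely solvable for large $n$ and every component of
the solution has a limit. For an invertible $A$, it is {\sl applicable}
on $\ell^p(\Z)$ if, for all $b\in\ell^p(\Z)$, it converges to $A^{-1}b$
and the approximations stay bounded in $\ell^p$. Applicability forces
{\sl stability}, that is, $\limsup_n\|A_{l_n,r_n}^{-1}\|<\infty$.
\medskip

{\bf Historic remarks. } For band Toeplitz matrices, the full FSM is
applicable as soon as $A_+$ is invertible \cite{GF}, and Coburn's lemma
\cite{Coburn} reduces this to an index condition. Lindner and Roch
\cite{LR} treated invertible Jacobi operators whose entries vary
pseudoergodically over a product set $\M=U\times V\times W$. They cancel
the plus-index by translating the rows, and they cut off inside longer
and longer stretches of almost constant entries. The resulting method is
applicable, but for random entries its cut-offs grow at least
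exponentially. Chandler-Wilde and Lindner \cite{CWL} then proved a Coburn
lemma for the same class and deduced that, after the translation, the full
FSM is applicable. Theirs is the strongest earlier result that we know.
It needs three diagonals, a product set $\M$, and invertibility.

For random matrices satisfying \eqref{eq:L}, we remove these three
restrictions and obtain a necessary and sufficient condition for
convergence. The conclusion has to be convergence rather than
applicability, since the theorem of \cite{CWL} becomes false if either of
the first two restrictions is dropped. Within its own class, \cite{CWL}
is not superseded: it is deterministic, gives stability, and allows zeros
on the outer diagonals.

Several of our tools have a history. Analysing a truncated problem
through its decaying and growing solutions is classical; see, e.g.,
\cite{dHW}. Lyapunov exponents govern resolvent norms of random
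bidiagonal matrices \cite{TCE}, eigenvalue curves of random Jacobi
matrices \cite{GK}, and the index of disordered chiral chains \cite{GS}.
Lemma~\ref{lem:trials} and the moment bound behind
Theorem~\ref{th:inv}\,e) are regularity statements for stationary
measures of random matrix products. Closely related results are due to
Aoun and Guivarc'h \cite{AG} (no irreducibility; H\"older regularity
under an exponential moment) and to P\'eneau \cite{Peneau} (a first
moment; strong irreducibility and proximality). We need a first moment
and no irreducibility at the same time, and give a direct proof.
Lemma~\ref{lem:decay} is a variant of an observation of Bougerol and
Picard \cite{BP}.

\section{Main results}
\subsection{Notations}
A sequence $x$ is {\sl tempered} if
$\limsup_{|j|\to\infty}|j|^{-1}\log|x(j)|\le0$. Its {\sl window} at $i$ is
\[
\bx_i\ :=\ \big(x(i-m),\dots,x(i-m+d-1)\big)^\top\in\C^d .
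\]
Assume \eqref{eq:L}. Row $i$ of $Ax=b$ is equivalent to
\begin{equation}\label{eq:rec}
\bx_{i+1}\ =\ T_i\,\bx_i+\frac{b(i)}{\omega_i(d)}\,e_d ,
\end{equation}
where $e_d$ is the last unit vector and $T_i$ is the companion matrix
with last row $-(\omega_i(0),\dots,\omega_i(d-1))/\omega_i(d)$. Since
\begin{equation}\label{eq:Tnorm}
\|T_i\|\le C/|\omega_i(d)|,\qquad \|T_i^{-1}\|\le C/|\omega_i(0)|,
\end{equation}
the products $T_{n-1}\cdots T_0$ have finite, non-random Lyapunov
exponents $\gamma_1\le\dots\le\gamma_d$. We put
\[
\gamma_0:=-\infty,\quad \gamma_{d+1}:=+\infty,\quad
\gamma_*:=\min_{1\le k\le d}|\gamma_k|,\quad
m^*:=\#\{1\le k\le d:\gamma_k<0\}.
\]

\subsection{Convergence of the FSM}
\begin{theorem}\label{th:main}
Let $A$ be given by \eqref{eq:A} and suppose that \eqref{eq:L} holds.

{\bf a) } If $\gamma_m<0<\gamma_{m+1}$, then the following is true with
probability one. For every tempered $b$, the equation $Ax=b$ has exactly
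one tempered solution $x$. There is an $n_0$ such that $A_{l,r}$ is
invertible whenever $l\le0\le r$ and $r-l\ge n_0$. For every tempered $b$,
$\gamma\in(0,\gamma_*)$ and $\eps>0$ there is a $C$ such that, for all
these $l,r$,
\begin{equation}\label{eq:error}
|x_{l,r}(j)-x(j)|\ \le\ C\left(e^{\eps|l|-\gamma(j-l)}
+e^{\eps r-\gamma(r-j)}\right),\qquad l\le j\le r .
\end{equation}
In particular, the FSM converges to $x$ for every choice of cut-offs.

{\bf b) } Otherwise, the following is true with probability one. For
every choice of cut-offs, which may depend on $A$, either infinitely many
$A_{l_n,r_n}$ are singular, or there are $b\in\ell^\infty(\Z)$ and
$j\in\Z$ such that the sequence $x_{l_n,r_n}(j)$ is unbounded.
\end{theorem}

So, as far as convergence is concerned, adapting the cut-offs to $A$
gains nothing. Translating the rows does help. Let $(Sx)(i)=x(i-1)$. For
$0\le m+k\le d$, the matrix $S^kA$ is again of the form \eqref{eq:A},
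with $m+k$ in place of $m$ and with the same exponents. For all other
$k$, its finite sections are strictly triangular and hence singular.
Theorem~\ref{th:main} therefore yields:

\begin{corollary}\label{cor:shift}
Suppose that \eqref{eq:L} holds, and let $k\in\Z$. The full FSM for the
system $S^kAx=S^kb$ almost surely converges for all $b\in\ell^\infty(\Z)$
if and only if $\gamma_*>0$ and $k=m^*-m$.
\end{corollary}

\begin{example} {\bf -- Inside the spectrum. }
Let $H$ be the Hatano--Nelson operator with rows $(e^g,v_i,e^{-g})$,
where $g>0$ and the $v_i$ are independent and identically distributed
with support $[-a,a]$, $a>0$. Its spectrum almost surely contains the sum
of $[-a,a]$ and an ellipse \cite[Example 2.2]{LR}, so it has interior
points.

The substitution $x(j)=e^{gj}y(j)$ shows that $A=H-\lambda I$ has the
exponents $g\pm\Gamma(\lambda)$, where $\Gamma\ge0$ is the Lyapunov
exponent for $g=0$. Hence, for fixed $\lambda$, the full FSM converges
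almost surely if $\Gamma(\lambda)>g$, and it does so after the
translation $S^{-1}$ if $\Gamma(\lambda)<g$. By the Thouless formula,
$\Gamma$ is harmonic and non-constant in the upper and in the lower
half-plane. So the remaining set $\{\Gamma=g\}$, which is the curve
studied in \cite{GK}, has area zero. The FSM thus succeeds at almost
every point of the spectrum, where \cite{LR,CWL} do not apply.
\end{example}

\subsection{Invertible operators}
In the situation considered in \cite{LR,CWL}, no exponent has to be
computed, and we also get estimates in norm. Let $P_t$ denote
multiplication by the characteristic function of $\Z\cap[-t,t]$, and
extend finite vectors by zero.

\begin{theorem}\label{th:inv}
Suppose that \eqref{eq:L} holds and that, with positive probability, $A$
is Fredholm on $\ell^p(\Z)$, where $p\in[1,\infty]$.

{\bf a) } Then $\gamma_*>0$. Almost surely, $A$ is invertible, $A_+$ is
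Fredholm with index $\kappa:=m^*-m$, and $A_+$ is injective or surjective.

Now let $\kappa=0$, which is achieved by passing from $A$ to $S^\kappa A$.
Then Theorem~\ref{th:main}\,a) applies, and moreover:

{\bf b) } For each $\lambda\in(0,1)$, almost surely
$\|P_{\lambda n}(A_n^{-1}P_n-A^{-1})\|\to0$ exponentially fast.

{\bf c) } If $p<\infty$ and $b\in\ell^p(\Z)$, then
$\|x_n-A^{-1}b\|_p\to0$ in probability.

{\bf d) } For each $\eta>0$ there is a non-random $t$ such that, almost
surely, the set $\{n:\|A_n^{-1}\|\le t\}$ has lower density at least
$1-\eta$. Along this set, the FSM is applicable.

{\bf e) } If $\Ex|\omega_0(0)\omega_0(d)|^{-\sigma}<\infty$ for some
$\sigma>0$, then there is a non-random $\theta$ such that
$\|A_n^{-1}\|=O(n^\theta)$ almost surely.
\end{theorem}

Statement a) is an almost sure Coburn lemma for all bandwidths. Statement
d) provides an applicable method whose cut-offs grow only linearly.

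\begin{remark}\label{rem:index}
In Theorem~\ref{th:inv}, the translation can be read off from a single
row. For any $a\in\M$, the matrix with all rows equal to $a$ is almost
surely a limit operator of $A$ at $+\infty$, so it has the same
plus-index as $A$ (\cite{RRR}; see \cite[Theorem 3.2\,b)]{LR}). By the
index formula for Toeplitz operators, $m^*$ is therefore the number of
zeros of $\sum_k a(k)z^k$ in the open unit disk.
\end{remark}

\subsection{What cannot be improved}
\begin{theorem}\label{th:sharp}
In each of the following cases, all matrices \eqref{eq:A} with rows in
$\M$ are invertible and have plus-index zero.

{\bf a) } Let $m=1$, and let $\mu$ be the uniform distribution on
\[
\{(2,1,-2),\ (-2,5,-2)\}\qquad\text{or on}\qquad
\{(-11,-3,11,4),\ (-11,41,11,4)\}.
\]
Then some semi-infinite matrix with rows in $\M$ is neither injective nor
surjective, and almost surely $\limsup_n\|A_n^{-1}\|/n>0$. In particular,
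the full FSM is almost surely not applicable.

{\bf b) } Let $m=2$ and $\omega_i=(3,-20,v_i,20,w_i)$, where $v_i$ is
uniform on $\{-2,200\}$, and $w_i\in[0,2]$ is independent of $v_i$ with
$\Prob(w_i=2)>0$. Then the full FSM almost surely converges for
$b(j)=2^{-|j|}$ if and only if \eqref{eq:L} holds.
\end{theorem}

The first matrix in a) is a Jacobi matrix with correlated entries. The
second has four diagonals, of which only the main one is random. Both
satisfy the hypothesis of Theorem~\ref{th:inv}\,e), so the power $n^\theta$
there cannot be replaced by a constant.

\section{Background theory and proofs}
Throughout this section \eqref{eq:L} is assumed. A {\sl homogeneous
solution} is any sequence $z$ on $\Z$ with $Az=0$. Let $\Phi(i,j)$ be the
matrix with $\bz_i=\Phi(i,j)\bz_j$ for all such $z$. Let $E_j$,
respectively $F_j$, be the space of windows $\bz_j$ of the homogeneous
solutions that decay exponentially at $+\infty$, respectively $-\infty$.
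Note that $E_j$ is a fixed measurable function of
$\omega_j,\omega_{j+1},\dots$, and that $T_jE_j=E_{j+1}$.

We use the two-sided multiplicative ergodic theorem of Oseledets in the
following form; see \cite[Sections 3.3, 3.4 and 4.3]{Arnold}.

\begin{theorem}\label{th:MET}
The following statements hold almost surely.

{\bf a) } The $k$-th smallest singular value of $\Phi(n,0)$, and that of
$\Phi(0,-n)$, is $e^{\gamma_kn+o(n)}$ as $n\to\infty$. Moreover,
$\dim E_j=m^*$.

{\bf b) } If $\gamma_*=0$, there is a non-zero tempered homogeneous
solution.

{\bf c) } If $\gamma_*>0$, then $\C^d=E_j\oplus F_j$. Let $\Pi_j$ be the
projector onto $E_j$ along $F_j$. For $\gamma\in(0,\gamma_*)$ and
$\eps>0$ there is a random $C$ such that, for all $i,j\in\Z$,
\[
\|\Phi(i,j)\Pi_j\|\le Ce^{\eps|j|-\gamma(i-j)}\quad(i\ge j),\qquad
\|\Phi(i,j)(I-\Pi_j)\|\le Ce^{\eps|j|-\gamma(j-i)}\quad(i\le j).
\]
\end{theorem}

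Let $\pi$ and $\pi'$ map a vector in $\C^d$ to its first $m$ and to its
last $d-m$ coordinates. Cutting off at $l$ and $r$ means imposing
$\pi\bx_l=0$ and $\pi'\bx_{r+1}=0$.

The {\sl reflection} $(a_{-i,-j})$ of $A$ is again of the form
\eqref{eq:A}. It has $d-m$ subdiagonals and the exponents $-\gamma_k$.
Up to reversing the order of the coordinates, it interchanges
$(E_j,\pi)$ and $(F_{1-j},\pi')$. So it suffices to study the left cut-off.

The main task is to show that $\pi$ is injective on $E_j$ when $m^*=m$,
with good control in $j$. Suppose $m^*\ge1$. Let
$\xi_j\in\Lambda^{m^*}\C^d$ be the exterior product of an orthonormal
basis of $E_j$, chosen as a fixed measurable function of
$\omega_j,\omega_{j+1},\dots$\,. It is a unit vector.

\begin{lemma}\label{lem:trials}
For every linear functional $\phi$ on $\Lambda^{m^*}\C^d$, one of the
following holds. Either $\phi(\xi_0)=0$ almost surely, or almost surely
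$\phi(\xi_j)\ne0$ for all $j$ and $\log|\phi(\xi_j)|=o(|j|)$ as
$|j|\to\infty$.
\end{lemma}
\begin{proof}
{\sl Step 1: an invariant subspace.} Put $W_j:=\Lambda^{m^*}T_j^{-1}$ and
$h_j:=\log(\|W_j\|\,\|W_j^{-1}\|)$. Then $W_j\xi_{j+1}$ is a non-zero
multiple of $\xi_j$. By \eqref{eq:Tnorm},
\begin{equation}\label{eq:h}
0\ \le\ h_j\ \le\ C-m^*\log|\omega_j(0)\omega_j(d)|,
\end{equation}
so $h_j$ is integrable.

Let $L$ be the linear span of the support of the law of $\xi_0$. This is
the smallest subspace that contains $\xi_0$ almost surely. We have
$W_0\xi_1\in L$ almost surely, and $W_0$ is independent of $\xi_1$. By
Fubini's theorem, for almost every value of $W_0$ the subspace
$W_0^{-1}L$ contains $\xi_1$ almost surely, and hence contains $L$.
Comparing dimensions gives $W_jL=L$ almost surely.

From now on, functionals are restricted to $L$ and normed there. If
$\phi=0$ on $L$, we are in the first case. So let $\|\phi\|=1$.

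{\sl Step 2: a bound for all functionals.} Choose a basis of $L$ from the
support of the law of $\xi_0$. There is a $\delta_0>0$ such that every
functional $\psi$ of norm one has modulus at least $2\delta_0$ at one of
the basis vectors. The $\delta_0$-ball around each basis vector contains
$\xi_0$ with positive probability. Hence there is a $\delta>0$ with
\begin{equation}\label{eq:anti}
\Prob\big(|\psi(\xi_0)|\ge3\delta\big)\ \ge\ 3\delta
\qquad\text{whenever }\|\psi\|=1 .
\end{equation}
By martingale convergence, there are $K\in\N$ and an $L$-valued function
$\tilde\xi_j=\tilde\xi(\omega_j,\dots,\omega_{j+K-1})$ such that the
indicator $Z_j$ of the event
\[
\min_{|\zeta|=1}|\xi_j-\zeta\tilde\xi_j|\ >\ \delta
\]
satisfies $\Ex Z_j\le\delta$. Together with \eqref{eq:anti}, this gives
\begin{equation}\label{eq:anti2}
\Prob\big(|\psi(\tilde\xi_0)|\ge2\delta\big)\ \ge\ 2\delta
\qquad\text{whenever }\|\psi\|=1 .
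\end{equation}

{\sl Step 3: repeated trials.} Fix $j$. For $t=0,1,\dots$ put
$W^{(t)}:=W_j\cdots W_{j+tK-1}$, with $W^{(0)}=I$, and
$\psi_t:=\phi\circ W^{(t)}$. Since $W^{(t)}L=L$, we have
$\|\psi_t\|\ge\|(W^{(t)})^{-1}\|^{-1}$. Say that {\sl trial $t$ from $j$
succeeds} if
\[
|\psi_t(\tilde\xi_{j+tK})|\ \ge\ 2\delta\,\|\psi_t\| .
\]
The rows $\omega_j,\dots,\omega_{j+tK-1}$ determine $\psi_t$ and the
outcomes of all earlier trials, and they are independent of
$\tilde\xi_{j+tK}$. By \eqref{eq:anti2}, trial $t$ succeeds with
conditional probability at least $2\delta$, given these rows. If it
succeeds and $Z_{j+tK}=0$, then
\begin{equation}\label{eq:success}
|\phi(\xi_j)|\ =\ \frac{|\psi_t(\xi_{j+tK})|}{|W^{(t)}\xi_{j+tK}|}
\ \ge\ \frac{\delta\,\|\psi_t\|}{\|W^{(t)}\|}
\ \ge\ \delta\exp\Big(-\sum_{i=j}^{j+tK-1}h_i\Big).
\end{equation}

{\sl Step 4: counting.} Fix $\eps>0$ and put $n=n(j):=\lceil\eps|j|\rceil$.
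By the Azuma--Hoeffding inequality, the probability that at most
$\frac32\delta n$ of the first $n$ trials from $j$ succeed is at most
$e^{-\delta^2n/8}$. This is summable over $j\in\Z$. So, almost surely, more
than $\frac32\delta n$ of these trials succeed for all large $|j|$.

Next apply Birkhoff's theorem to the $K$-th power of the shift, which is
ergodic, in both directions and on each residue class modulo $K$. A sum
over $[j,j+nK)$ is a difference of two Birkhoff sums of length $O(|j|)$,
while $n\ge\eps|j|$. Hence, almost surely,
\[
\frac1n\sum_{t=0}^{n-1}Z_{j+tK}\ \to\ \Ex Z_0\le\delta,\qquad
\frac1{nK}\sum_{i=j}^{j+nK-1}h_i\ \to\ \Ex h_0
\qquad\text{as }|j|\to\infty .
\]
So, for all large $|j|$, some trial $t<n$ succeeds and has $Z_{j+tK}=0$.
By \eqref{eq:success},
\[
\limsup_{|j|\to\infty}\ \frac1{|j|}\log\frac1{|\phi(\xi_j)|}
\ \le\ \eps K\,\Ex h_0\qquad\text{almost surely.}
\]
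Here $\eps$ is arbitrary and $|\phi(\xi_j)|\le1$, so
$\log|\phi(\xi_j)|=o(|j|)$. In particular $\Prob(\phi(\xi_j)=0)\to0$. By
stationarity this probability does not depend on $j$, so it is zero.
\end{proof}

The lemma holds for every functional. To exclude its first alternative
for the functional that we need, we use that windows consist of
consecutive entries of one scalar sequence.

\begin{proposition}\label{prop:trans}
Almost surely, for all $j\in\Z$ and $0\le q\le d$, the projection onto
the first $q$ coordinates has rank $\min(q,m^*)$ on $E_j$. If
$\gamma_m<0<\gamma_{m+1}$, then
\[
M_j:=\|(\pi|_{E_j})^{-1}\|\qquad\text{and}\qquad
M'_j:=\|(\pi'|_{F_j})^{-1}\|
\]
are almost surely finite and tempered. (For a zero space we give these
numbers the value $1$.)
\end{proposition}
\begin{proof}
We may assume $m^*\ge1$. Write the chosen basis of $E_j$ as the columns
of a $d\times m^*$ matrix. The coordinates $\phi_J(\xi_j)$ of $\xi_j$ are
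its maximal minors, indexed by sets $J$ of $m^*$ rows. Every independent
set of rows extends to a basis of the row space. Therefore the first $q$
rows have rank
\[
\max\big\{\#(J\cap\{1,\dots,q\}):\ \phi_J(\xi_j)\ne0\big\}.
\]
By Lemma~\ref{lem:trials}, this rank is almost surely a constant
$\varrho_q$, the same for all $j$. Clearly $\varrho_0=0$ and
$\varrho_q-\varrho_{q-1}\in\{0,1\}$.

Suppose that $\varrho_q=\varrho_{q-1}$ for some $1\le q\le m^*$. Consider
the $m^*$-dimensional space of homogeneous solutions $z$ that decay
exponentially at $+\infty$. On this space, for every $i$, the functional
$z\mapsto z(i)$ is a linear combination of the $q-1$ preceding
evaluations. So a solution in this space that vanishes at $q-1$
consecutive sites vanishes at all later sites, and is therefore zero.
This gives $m^*\le q-1$, a contradiction. Hence $\varrho_q=\min(q,m^*)$
for all $q$.

Now let $m^*=m$ and $\phi=\phi_{\{1,\dots,m\}}$. Since $\varrho_m=m$, the
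second alternative of Lemma~\ref{lem:trials} holds for $\phi$. The
singular values of $\pi|_{E_j}$ are at most $1$ and have the product
$|\phi(\xi_j)|$. Thus
\begin{equation}\label{eq:M}
1\ \le\ M_j\ \le\ 1/|\phi(\xi_j)|,
\end{equation}
and $(M_j)$ is tempered. The claim for $(M_j')$ follows by reflection.
\end{proof}

For the necessity part of Theorem~\ref{th:main} we need a fact about the
transposed equation. Write $(yA)(j):=\sum_iy(i)a_{ij}$ and
$Y_t:=(y(t),\dots,y(t+d-1))$.

\begin{lemma}\label{lem:decay}
Almost surely, every sequence $y$ with $(yA)(j)=0$ for all large $j$ and
$y(t)\to0$ as $t\to+\infty$ satisfies
$\liminf_{t\to+\infty}t^{-1}\log|Y_t|<0$.
\end{lemma}
\begin{proof}
Column $j$ of the band occupies the rows $j+m-d,\dots,j+m$, and its first
and last entries are almost surely non-zero. So $yA=0$ is a recursion of
order $d$ that can be solved in both directions, and a solution is
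determined by any one $Y_t$. It therefore suffices to treat $y$ in the
finite-dimensional space $\mathcal D$ of solutions on $\Z$ that tend to
zero at $+\infty$.

Call $t$ {\sl $N$-good} if $|Y_{t'}|\le\frac12|Y_t|$ for all
$y\in\mathcal D$ and all $t'\ge t+N$. (This event is measurable in the
completed probability space, because its complement is the projection of
a Borel set.) As $\dim\mathcal D<\infty$, the site $0$ is almost surely
$N$-good for some $N$. Fix an $N$ for which this has positive probability.
By Birkhoff's theorem, the $N$-good sites almost surely have positive
density in $\N$. Keeping every $N$-th of them gives $t_0<t_1<\dots$ with
$t_k=O(k)$ and $|Y_{t_k}|\le2^{-k}|Y_{t_0}|$ for all $y\in\mathcal D$.
\end{proof}

We can now prove the results of Section 2.

\begin{proofof}{Theorem \ref{th:main}}
{\bf a) } By \eqref{eq:L} and the Borel--Cantelli lemma,
$(1/\omega_j(d))_j$ is almost surely tempered. Let $b$ be tempered, and
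put $B_j:=b(j-1)e_d/\omega_{j-1}(d)$. By Theorem~\ref{th:MET}\,c),
\[
\bx_i\ :=\ \sum_{j\le i}\Phi(i,j)\Pi_jB_j\ -\
\sum_{j>i}\Phi(i,j)(I-\Pi_j)B_j
\]
converges absolutely and is tempered. It satisfies \eqref{eq:rec}, so it
consists of the windows of a tempered solution $x$ of $Ax=b$. If $z$ is a
tempered homogeneous solution, then
$\Pi_0\bz_0=\Phi(0,j)\Pi_j\bz_j\to0$ as $j\to-\infty$, and
$(I-\Pi_0)\bz_0=\Phi(0,j)(I-\Pi_j)\bz_j\to0$ as $j\to+\infty$. So $z=0$,
and $x$ is unique.

Put $s:=r+1$. The solutions of \eqref{eq:FSM} are exactly the
restrictions to $[l,r]$ of the sequences $x+z$, where $z$ is a
homogeneous solution with
\[
\pi\bz_l=-\pi\bx_l,\qquad \pi'\bz_s=-\pi'\bx_s .
\]
Every homogeneous solution has a unique representation
\begin{equation}\label{eq:z}
\bz_i\ =\ \Phi(i,l)\alpha+\Phi(i,s)\beta,\qquad
\alpha\in E_l,\quad\beta\in F_s .
\end{equation}
With $\rho:=\max\{\|\Phi(s,l)|_{E_l}\|,\|\Phi(l,s)|_{F_s}\|\}$, the two
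boundary conditions imply
\[
|\alpha|\le M_l\big(|\bx_l|+\rho|\beta|\big),\qquad
|\beta|\le M_s'\big(|\bx_s|+\rho|\alpha|\big).
\]
Suppose that
\begin{equation}\label{eq:small}
\rho\,\max(M_l,M_s')\ \le\ \tfrac12 .
\end{equation}
Inserting each of the two inequalities into the other gives
\begin{equation}\label{eq:ab}
|\alpha|\le2M_l\big(|\bx_l|+\rho M_s'|\bx_s|\big),\qquad
|\beta|\le2M_s'\big(|\bx_s|+\rho M_l|\bx_l|\big).
\end{equation}
For $b=0$ and $x=0$ this forces $z=0$. So \eqref{eq:small} implies that
$A_{l,r}$ is invertible.

Now let $0<3\eps<\gamma<\gamma_*$. Since $|l|,s\le s-l$,
Theorem~\ref{th:MET}\,c) gives $\rho\le Ce^{(\eps-\gamma)(s-l)}$. By
Proposition~\ref{prop:trans}, the numbers $M_j$, $M_j'$ and $|\bx_j|$ are
at most $Ce^{\eps|j|}$. Hence \eqref{eq:small} holds once $r-l$ exceeds a
bound that does not depend on $b$. Moreover, $\rho M_s'|\bx_s|$ and
$\rho M_l|\bx_l|$ are bounded. So \eqref{eq:ab} gives
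$|\alpha|\le Ce^{2\eps|l|}$ and $|\beta|\le Ce^{2\eps s}$, and
\eqref{eq:z} gives
\[
|\bz_i|\ \le\ C\big(e^{3\eps|l|-\gamma(i-l)}+e^{3\eps s-\gamma(s-i)}\big),
\qquad l\le i\le s .
\]
The error $x_{l,r}(j)-x(j)=z(j)$ is a coordinate of $\bz_j$ or of
$\bz_{j+1}$. As $\eps$ can be taken arbitrarily small, \eqref{eq:error}
follows.

{\bf b) } Fix a realization for which Theorem~\ref{th:MET} and
Lemma~\ref{lem:decay} hold, both for $A$ and for its reflection. Suppose
that there are cut-offs for which neither of the two failures occurs. We
show that $\gamma_m<0<\gamma_{m+1}$.

By the Banach--Steinhaus theorem, for every $j$ the $j$-th rows of the
inverses satisfy
\begin{equation}\label{eq:rows}
\limsup_{n\to\infty}\ \sum_{i=l_n}^{r_n}
\big|A_{l_n,r_n}^{-1}(j,i)\big|\ <\ \infty .
\end{equation}

Let $m\ge1$. The homogeneous solutions $z$ with $\pi'\bz_{r_n+1}=0$ form
a space of dimension $m$. Applying $A_{l_n,r_n}$ to the restriction of
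such a $z$ leaves only the terms that were cut off at the left end, and
these are bounded by $C|\bz_{l_n}|$. By \eqref{eq:rows},
$|\bz_0|\le C'|\bz_{l_n}|$ for all large $n$, with $C'$ independent of $n$
and $z$. So the $m$-th smallest singular value of $\Phi(0,l_n)$ is at
most $C'$. Theorem~\ref{th:MET}\,a) gives $\gamma_m\le0$, which is also
true for $m=0$. By reflection, $\gamma_{m+1}\ge0$.

It remains to exclude a zero exponent. By Theorem~\ref{th:MET}\,b), it is
enough to show that every tempered $v$ with $Av=0$ vanishes. Fix
$j_0\in\Z$. By \eqref{eq:rows}, a subsequence of the $j_0$-th rows of the
inverses converges componentwise to some $y\in\ell^1(\Z)$. This limit
satisfies $(yA)(j)=\delta_{j,j_0}$ for all $j$. For $s$ far to the left
and $t$ far to the right of $j_0$, we claim that
\begin{equation}\label{eq:green}
0\ =\ \sum_{i=s}^{t-1}y(i)\,(Av)(i)\ =\ v(j_0)
+O\big(|Y_t|\,|\bv_t|\big)+O\big(|Y_{s-d}|\,|\bv_s|\big).
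\end{equation}
To see this, sum column by column. The columns of the band that lie
entirely within the rows $s,\dots,t-1$ contribute $v(j_0)$. The columns
that meet both row $t-1$ and row $t$ are $j=t-m,\dots,t-m+d-1$. For them,
$v(j)$ is a coordinate of $\bv_t$, and
\[
\sum_{i<t}y(i)a_{ij}\ =\ -\sum_{i\ge t}y(i)a_{ij}\ =\ O(|Y_t|).
\]
The left end is treated in the same way.

By Lemma~\ref{lem:decay} and its reflected version, $Y_t$ and $Y_{s-d}$
decay exponentially along suitable sequences $t\to+\infty$ and
$s\to-\infty$. Since $v$ is tempered, \eqref{eq:green} gives $v(j_0)=0$.
\end{proofof}

\begin{remark} {\bf -- Semi-infinite systems. }
If $\gamma_m<0<\gamma_{m+1}$, the same proof applies to $A_+x=b$ with a
tempered $b$ on $\N$. Extend $b$ by zero and solve on $\Z$. Then add the
unique homogeneous solution with window in $E_1$ that achieves
$\pi\bx_1=0$. The restriction to $\N$ is the only tempered solution of
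$A_+x=b$. For $l=1$ the terms with $|\bx_l|$ are then absent from
\eqref{eq:ab}. So, almost surely, $x_{1,r}(j)\to x(j)$ exponentially fast
as $r\to\infty$, for every $j\in\N$.
\end{remark}

\begin{proofof}{Theorem \ref{th:inv}}
In this proof, $C$ and $c$ denote positive non-random constants. We use
three known facts about bounded band matrices. Fredholmness does not
depend on $p$ \cite{Li}. If such a matrix is Fredholm, then all its limit
operators, that is, the entrywise limits of its diagonal translates at
infinity, are invertible with uniformly bounded inverses \cite{RRS}.
Finally, the entries of an inverse decay exponentially, with constants
that depend only on the bandwidth and on bounds for the $\ell^2$-norms of
the matrix and its inverse \cite{DMS}.

Almost surely, every matrix $B$ of the form \eqref{eq:A} with rows in
$\M$ is a limit operator of $A$. Hence all these $B$, including $A$, are
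invertible on all $\ell^p(\Z)$, and
\begin{equation}\label{eq:DMS}
|B^{-1}(i,j)|\ \le\ Ce^{-c|i-j|}.
\end{equation}

{\bf a) } By \eqref{eq:DMS}, $v=A^{-1}(Av)$ holds for every tempered $v$.
So Theorem~\ref{th:MET}\,b) gives $\gamma_*>0$.

The rows $i\ge1$ of $A$ define an operator from
$\ell^p(\{1-m,2-m,\dots\})$ to $\ell^p(\N)$. It is surjective because $A$
is. Its kernel is isomorphic to $E_1$, so its index is $m^*$. The operator
$A_+$ is its restriction to a subspace of codimension $m$, whence
$\ind A_+=m^*-m=\kappa$. The kernel of $A_+$ is isomorphic to the kernel
of $\pi|_{E_1}$. By Proposition~\ref{prop:trans}, it has dimension
$\max(\kappa,0)$. Therefore the cokernel has dimension $\max(-\kappa,0)$.

{\bf b)--d) } Let $z$ be a homogeneous solution with $\bz_j\in E_j$, and
let $z'$ be its restriction to $[j-m,\infty)$, extended by zero. Then
$Az'$ is supported in $[j-d,j-1]$ and is bounded by $C|\bz_j|$. So
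\eqref{eq:DMS} and reflection give
\begin{equation}\label{eq:unif}
\|\Phi(i,j)|_{E_j}\|\le Ce^{-c(i-j)}\quad(i\ge j),\qquad
\|\Phi(i,j)|_{F_j}\|\le Ce^{-c(j-i)}\quad(i\le j).
\end{equation}
Put $N_n:=\max(M_{-n},M'_{n+1})$. If $N_n\le e^{cn}$ and $n$ exceeds a
non-random bound, then \eqref{eq:small} holds for $l=-n$ and $r=n$. In
that case, \eqref{eq:z}, \eqref{eq:ab} and \eqref{eq:unif} give, for
$x=A^{-1}b$ and $|j|\le n$,
\begin{equation}\label{eq:layer}
|x_n(j)-x(j)|\ \le\ CN_n\,e^{-c(n-|j|)}\big(|\bx_{-n}|+|\bx_{n+1}|\big),
\qquad\text{and hence}\qquad \|A_n^{-1}\|\le CN_n .
\end{equation}

By Proposition~\ref{prop:trans}, $N_n=e^{o(n)}$ almost surely. Since
$|\bx_i|\le C\|b\|_p$, statement b) follows from \eqref{eq:layer}.

By stationarity, the sequence $(N_n)$ is tight. For $p<\infty$ we have
$\bx_i\to0$ as $|i|\to\infty$ and $P_nx\to x$ in norm. So
\eqref{eq:layer} also yields c).

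For d), choose $t_0$ with $\Prob(M_0>t_0)+\Prob(M_0'>t_0)\le\eta$. By
Birkhoff's theorem, $\{n:N_n\le t_0\}$ almost surely has lower density at
least $1-\eta$. Take $t=Ct_0$. Along $\{n:\|A_n^{-1}\|\le t\}$ the
approximations are bounded in $\ell^p$, and they converge componentwise
by Theorem~\ref{th:main}\,a).

{\bf e) } We show that $\Ex M_0^\tau<\infty$ for some $\tau>0$, where we
may assume $m\ge1$. The first step is to choose $\tilde\xi$ in the proof
of Lemma~\ref{lem:trials} in such a way that $Z_j=0$ almost surely.

Let $A$ and $A'$ be two realizations, both outside the null sets excluded
so far, whose rows $0,\dots,K-1$ agree. Let $E_0'$ be the space $E_0$ for
$A'$. Take a homogeneous solution $z$ for $A$ with $\bz_0\in E_0$ and
$|\bz_0|=1$, and let $z'$ be its restriction to $[-m,\infty)$. Let $f$ be
the restriction of $A'z'$ to $[0,\infty)$; both are extended by zero. Then
$f$ is supported in $[K,\infty)$, and $\|f\|_2\le Ce^{-cK}$ by
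\eqref{eq:unif}. The sequence $z'-(A')^{-1}f$ lies in $\ell^2$ and is
annihilated by the rows $i\ge0$ of $A'$. So its window at $0$ lies in
$E_0'$. Thus every unit vector of $E_0$ is within $Ce^{-cK}$ of $E_0'$.

Both spaces have dimension $m$. For large $K$, the two vectors $\xi_0$
therefore differ by at most $\delta$, up to a unimodular factor. By
Fubini's theorem we can freeze the rows with index $\ge K$ at a typical
value, and define $\tilde\xi_0$ as the resulting value of $\xi_0$. Then
$Z_j=0$ almost surely.

Let $\nu$ be the first successful trial from $j=0$ for the functional
$\phi$ in \eqref{eq:M}, normalized on $L$. Then
$\Prob(\nu\ge t)\le(1-2\delta)^t$, and \eqref{eq:success} gives
$M_0\le C\exp(h_0+\dots+h_{\nu K-1})$. By the Cauchy--Schwarz inequality,
\[
\Ex M_0^\tau\ \le\ C^\tau\sum_{t\ge0}(1-2\delta)^{t/2}
\big(\Ex e^{2\tau h_0}\big)^{tK/2}.
\]
By \eqref{eq:h} and the hypothesis, $\Ex e^{2\tau h_0}\to1$ as
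$\tau\to0$. So the series converges for small $\tau>0$. The same holds
for $M_0'$. By the Markov inequality and the Borel--Cantelli lemma,
almost surely $N_n\le n^{2/\tau}$ for all large $n$. Now apply
\eqref{eq:layer}.
\end{proofof}

\section{Three examples}
We finish by proving Theorem~\ref{th:sharp}. For a continuous function
$g$ on the unit circle, let $\mathcal L(g)$ be the Laurent operator in
which the variable $\zeta=e^{{\rm i}\vartheta}$ stands for $S^{-1}$. We
abbreviate $\chi:=\cos\vartheta$. Invertibility and indices of band
matrices do not depend on $p$ \cite{Li}, so we check them on $\ell^2$.

We use the following observation twice. Suppose that ${\rm Re}\,g>0$ and
that $B$ is a band matrix with $\|B-\mathcal L(g)\|<\min|g|$. Then all
operators on the segment from $\mathcal L(g)$ to $B$ are invertible. So
$B$ is invertible and has the same plus-index as $\mathcal L(g)$, namely
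zero.
\medskip

{\bf Three diagonals with correlated entries. } The rows $(2,1,-2)$ and
$(-2,5,-2)$ have the symbols $f=1-4{\rm i}\sin\vartheta$ and $g=5-4\chi$.
Every matrix with these rows is of the form
\[
\big(D\mathcal L(f/g)+I-D\big)\,\mathcal L(g)
\]
with a diagonal projector $D$. The first factor is block triangular. Its
diagonal blocks are the identity and a compression of $\mathcal L(f/g)$.
The latter is invertible because ${\rm Re}(f/g)\ge1/9$. So all these
matrices are invertible. They share one plus-index, since they are all
limit operators of $A$ at $+\infty$ \cite{RRR}. It is zero because $g>0$.

The semi-infinite matrix whose first row is of the first type and whose
other rows are of the second type annihilates $(2^{-j})_{j\in\N}$. As it
has index zero, it is neither injective nor surjective.

If the rows $-n,\dots,-n+k$ of $A$ follow this pattern, where $k\le n$,
then a truncation of that vector shows $\|A_n^{-1}\|\ge c\,2^k$. (The norm
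of the inverse of a singular matrix is $\infty$.) The interval
$(-2^{k+1},-2^k]$ contains $\lfloor2^k/(k+1)\rfloor$ disjoint blocks of
length $k+1$. Each shows the pattern with probability $2^{-k-1}$. The sum
of these probabilities over all blocks and all $k$ diverges. By the second
Borel--Cantelli lemma, almost surely $\|A_n^{-1}\|\ge cn/2$ for infinitely
many $n$.
\medskip

{\bf Four diagonals with a random potential. } Let the rows be
$(-11,v_i,11,4)$ with $v_i\in\{-3,41\}$, and put
$g=-11\zeta^{-1}+19+11\zeta+4\zeta^2$. Then ${\rm Re}\,g=15+8\chi^2>0$ and
\[
|g|^2\ =\ (15+8\chi^2)^2+(1-\chi^2)(22+8\chi)^2
\ =\ 529+(1-\chi^2)(180+352\chi).
\]
Where the last product is negative, its modulus is at most
\[
2(1-|\chi|)(352|\chi|-180)\ \le\ 172^2/704\ <\ 43 .
\]
So $|g|^2>486>22^2$. Since $|v_i-19|=22$, all matrices with these rows
are invertible with plus-index zero.

The semi-infinite matrix with main diagonal $(-3,41,41,\dots)$
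annihilates $(4^{-j})_{j\in\N}$, because
\[
-3+\tfrac{11}4+\tfrac4{16}=0\qquad\text{and}\qquad
-44+41+\tfrac{11}4+\tfrac4{16}=0 .
\]
The argument of the previous example, with $4^k$ in place of $2^k$, shows
that almost surely $\|A_n^{-1}\|\ge cn^2$ for infinitely many $n$. This
completes the proof of Theorem~\ref{th:sharp}\,a).
\medskip

{\bf Five diagonals and the integrability condition. } For the rows
$(3,-20,v_i,20,w_i)$ of Theorem~\ref{th:sharp}\,b), put
$g=3\zeta^{-2}-20\zeta^{-1}+99+20\zeta+\zeta^2$. Then
${\rm Re}\,g=95+8\chi^2>0$. Using $\chi(1-\chi^2)\le2/5$, we get
\[
|g|^2\ =\ 10625-320\chi(1-\chi^2)-64\chi^2+48\chi^4\ \ge\ 10433\ >\ 102^2 .
\]
Since $|v_i-99|=101$ and $|w_i-1|\le1$, all matrices with these rows are
invertible with plus-index zero. If \eqref{eq:L} holds, the full FSM
converges almost surely by Theorems \ref{th:inv} and \ref{th:main}.

Now suppose that \eqref{eq:L} fails, that is, $\Ex|\log w_0|=\infty$. For
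even $n$, the events
\[
v_{-n}=-2,\qquad w_{-n}=2,\qquad v_{-n+1}=200,\qquad w_{-n+1}\le200^{-n}
\]
are independent, and the sum of their probabilities diverges. Almost
surely, infinitely many of them occur. For such an $n\ge4$, the first two
rows of $A_n$ are
\[
(-2,\ 20,\ 2,\ 0,\ 0,\dots)\qquad\text{and}\qquad
(-20,\ 200,\ 20,\ w_{-n+1},\ 0,\dots).
\]
For $b(j)=2^{-|j|}$, subtracting ten times the first equation from the
second gives
\[
w_{-n+1}\,x_n(-n+3)\ =\ -8\cdot2^{-n}.
\]
So either the truncated system has no solution, or
$|x_n(-n+3)|\ge8\cdot100^n$.

On the other hand, for $-n+5\le i\le1$, row $i$ of the system gives
\[
|x_n(i-2)|\ \le\ 81\max\big\{1,\,|x_n(i-1)|,\dots,|x_n(i+2)|\big\}.
\]
Applying this for $i=1,0,\dots,-n+5$ yields
\[
\max\big\{1,\,|x_n(0)|,\dots,|x_n(3)|\big\}\ \ge\ 8\,(100/81)^n .
\]
Hence the full FSM almost surely fails to converge for this exponentially
decaying right-hand side, although $A$ is invertible with plus-index zero.
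This proves Theorem~\ref{th:sharp}\,b).

\end{document}
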